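# Sharp Depth Bounds for Approximating Mean-Field Models via Transformers on Unbounded Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

On a compact set, one attention layer suffices to approximate the vector field of an interacting particle system. This paper determines the depth needed when a single network must be accurate for all positions in $\mathbb R^d$. We consider softmax transformers with ReLU feed-forward networks, without positional encodings or normalization layers. Width, number of heads and weights are unrestricted. For $n$ Cucker–Smale particles of speed at most one, with a continuous communication weight that has maximum one and vanishes at infinity, the best uniform error with $L$ attention layers is $(1-6L/n)_++O(1/n)$. For first-order models with a continuous pair kernel vanishing at infinity, the same law holds with $3$ in place of $6$, up to an explicit factor. Arbitrary accuracy therefore takes $n/6+O(1)$ and $n/3+O(1)$ layers, respectively. The lower bounds come from a screening construction, in which three distant particles per layer and per velocity hide the arrangement of all the others. We also derive consequences for transformers on measures and for the trajectories of an opinion model.

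## 1. Introduction

Models of flocking, aggregation and opinion formation describe many identical agents through one interaction rule. The rule is the same for every population size, and it applies however far apart the agents are. A learned model that has captured the rule should share both properties.

Biswal, Elamvazhuthi and Sonthalia (2025) proposed transformers for learning such systems. They lift a network to probability measures by averaging its output over $n$ sampled particles, and call the result the *expected transformer*. On a compact domain, their Theorem 4.7 bounds its error by the error of the finite network plus a term that decreases with $n$. Their Corollary 4.10 makes the first term arbitrarily small with one attention layer. They also run a network trained on 20 Cucker–Smale particles on 30 particles, and take its success as evidence that it has learned the interaction kernel.

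In this theory the network is chosen after the domain, and the domain grows with the initial spread and the time horizon. We ask whether one network can serve for all spreads. It can, but its depth must be proportional to the number of particles, and width cannot substitute for depth.

Our **contributions** concern uniform approximation over all positions, for pair interactions that vanish at infinity and the architecture of Definition 2.1.

1. We show that $3L$ well-placed particles per velocity class make a transformer of depth $L$ asymptotically affine near a configuration in which all other particles coincide (Theorem 4.2).
2. We determine the optimal error at every depth, up to a shift of three layers (Theorem 4.3).
3. We show that no continuum transformer beats a model that ignores positions. Expected transformers can be arbitrarily accurate, but only with a *small* number of samples relative to their depth (Corollary 4.5).
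4. For a first-order opinion model, we prove a corresponding lower bound on the error of the trajectories (Theorem 4.6).

Section 2 states the problem and Section 3 illustrates the mechanism. Section 4 contains the results, and Section 5 discusses earlier work. The proofs are in the appendices.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $B_1(0)$ for the closed unit ball of $\mathbb R^d$, $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. Boldface letters denote configurations, such as $\mathbf z=(z_1,\dots,z_n)$, with empirical measure $\nu^n_{\mathbf z}=\frac1n\sum_i\delta_{z_i}$. The compactly supported probability measures on $\Omega$ form the set $\mathcal P_c(\Omega)$, and $\mathcal W_1$ is the 1-Wasserstein distance.

## 2. Problem Formulation

We study vector fields
$$\mathcal F(z,\mu)=\int_\Omega k(z,z')\,d\mu(z')$$
of two kinds.

**First-Order Model.** Here $\Omega=\mathbb R^d$, $z=x$, and $k(x,x')=K(x-x')$.

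**Cucker–Smale Model.** Here $\Omega=\mathbb R^d\times B_1(0)$, $z=(x,v)$, and
$$k(z,z')=\phi(|x-x'|)(v'-v).$$
Thus $\mathcal F$ is the acceleration in the model of Cucker and Smale (2007). We omit the component $\dot x=v$, which a network reproduces exactly.

**Definition 2.1 (Transformer).** An attention head with matrices $W_Q,W_K,W_V$ maps tokens $h_1,\dots,h_n$ to
$$o_i=\frac{\sum_j e^{\langle W_Qh_i,W_Kh_j\rangle}W_Vh_j}{\sum_j e^{\langle W_Qh_i,W_Kh_j\rangle}}.$$
A transformer of *depth* $L$ computes
$$h_i^0=\mathrm{FC}_0(z_i),\qquad h_i^\ell=\mathrm{FC}_\ell\big(h_i^{\ell-1},o_i^{\ell,1},\dots,o_i^{\ell,H}\big),\qquad T(\mathbf z)_i=h_i^L.$$
The $o^{\ell,1},\dots,o^{\ell,H}$ are heads applied to $h^{\ell-1}$, and each $\mathrm{FC}_\ell$ is a ReLU network with any number of layers. All widths, the number of heads and all weights are arbitrary.

This class contains the architecture of Biswal et al. (see Appendix E). The quantities of interest are
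$$\mathcal E_n(T)=\sup_{\mathbf z\in\Omega^n}\max_{i}\big|T(\mathbf z)_i-\mathcal F(z_i,\nu^n_{\mathbf z})\big|,\qquad \mathcal E^*(L,n)=\inf_{T\text{ of depth }L}\mathcal E_n(T).$$
The network in the infimum may depend on $n$. Biswal et al. use the Euclidean norm of all outputs together. That norm is larger, so our lower bounds apply to it too.

## 3. A Five-Particle Example

This section is an informal illustration, and the proofs do not use it.

Take one attention layer and five particles $x_1<x_2<x_3\le x_4<x_5$ far out on the positive half-line. Let every gap be large except $x_4-x_3$. The embedding $\mathrm{FC}_0$ is affine in this region, so each attention score is affine in the position of the attended particle. Up to a negligible error, a head therefore reports the minimum, the maximum or the mean.

However many heads there are, particle 3 learns only $x_1$, $x_5$ and $x_2+x_4$. Moving $x_4$ a little to the right and $x_2$ equally far to the left preserves these numbers, but it changes the force on particle 3.

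A second layer can discard the two extremes and split the remaining particles at their mean. To defeat it, we let one outlier pull that mean away from the rest, and we place two new guards around the rest. Each layer thus costs three particles.

## 4. Theoretical Results

### 4.1 Assumptions

**Assumption 4.1 (Decaying Interaction).** The function $K:\mathbb R^d\to\mathbb R^d$, or $\phi:[0,\infty)\to[0,\infty)$, is continuous, is not identically zero, and tends to zero at infinity.

This includes the weight $\phi(r)=1/(1+r^2)$ used by Biswal et al. To each model we attach an integer $\kappa$, a number $\Delta>0$ and a kernel $\bar k$ that ignores positions.

| Model | $\kappa$ | $\Delta$ | $\bar k(z,z')$ |
|---|---|---|---|
| First-order | $3$ | $\min_b\sup_a\lvert K(a)-b\rvert$ | a minimizing $b$ |
| Cucker–Smale | $6$ | $\max\phi$ | $\frac\Delta2(v'-v)$ |

In both cases $|k-\bar k|\le\Delta$. The *position-blind field* $\int\bar k(z,z')\,d\mu(z')$ therefore has error at most $\Delta$. One head with zero scores computes it exactly.

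### 4.2 Screening Particles from a Transformer

In the next theorem the velocities, if present, are fixed, and $T$ is viewed as a function of the positions $\mathbf x\in(\mathbb R^d)^n$.

**Theorem 4.2 (Screening).** *Let $T$ have depth $L$. Partition $[n]$ into classes $I_c$, each with at least $3L+1$ members and a common velocity. Then there exist*

- *sets $S_c\subset I_c$ with $|S_c|=|I_c|-3L$, whose union we call $S$,*
- *a configuration $\boldsymbol\xi$ and a point $p$ such that $\xi_i=p$ exactly when $i\in S$,*
- *a neighborhood $U$ of $\boldsymbol\xi$, an affine map $A$ and a constant $\gamma>0$,*

*such that for all sufficiently large $R$,*
$$\sup_{\mathbf x\in RU}|T(\mathbf x)-A(\mathbf x)|\le e^{-\gamma R}.$$
*If $T$ is bounded on these $n$-particle inputs, then $A$ is constant, and $A_i=A_j$ whenever $i,j$ lie in the same $S_c$.*

The set $RU$ contains a ball about $R\boldsymbol\xi$ whose radius is proportional to $R$. The particles in $S$ can be brought together or spread out within this ball, and a bounded network does not react.

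### 4.3 Approximating the Vector Field

**Theorem 4.3 (Optimal Error at Each Depth).** *Under Assumption 4.1, for all $d,n,L\ge1$,*
$$\Delta\,\frac{(n-1-\kappa L)_+}{n}\ \le\ \mathcal E^*(L,n)\ \le\ \Delta\,\frac{\big(n-1-\kappa(L-3)\big)_+}{n}.\tag{1}$$
*In particular, the least depth that allows arbitrary accuracy lies between $\lceil (n-1)/\kappa\rceil$ and $\lceil (n-1)/\kappa\rceil+3$.*

The constant doubles for the Cucker–Smale model because particles with equal velocities exert no force on each other. To conceal a force, one must screen two velocity classes, and the network can search both at once.

**Remark 4.4 (Scope).** The lower bound also holds for any Lipschitz activation that approaches affine functions exponentially fast at $\pm\infty$, such as GELU, softplus or tanh (see Lemma A.1). It does not cover normalization layers or positional encodings. The scale at which a network fails depends on its weights, so (1) gives no lower bound on a prescribed compact set. The networks in the upper bound are very wide, and we do not optimize their size.

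**Comparison with the Result of Biswal et al.** Their Corollary 4.10 provides a network with one attention layer for each compact set. Theorem 4.3 shows that choosing the network before the set raises the required depth to $n/\kappa+O(1)$. For their Cucker–Smale weight and $L=5$, the largest depth in their experiments, the optimal error is positive from $n=32$ onward and exceeds $0.89$ at $n=300$. The position-blind field has error at most $1$. This is consistent with their experiments, which involve configurations of limited spread.

### 4.4 Transformers on the Space of Measures

There are two ways to lift $T$. The *continuum transformer* $\hat T$ replaces the sums in each head by integrals against $\mu$ (Furuya et al., 2024), so that $\hat T(z_i,\nu^n_{\mathbf z})=T(\mathbf z)_i$. The *expected transformer* is
$$\mathcal T_n(z_0,\mu)=\int T(z_0,z_1,\dots,z_n)_0\,d\mu^{\otimes n}(z_1,\dots,z_n).$$
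Let $\|\cdot\|_*$ be the supremum norm on $\Omega\times\mathcal P_c(\Omega)$.

**Corollary 4.5.** *Suppose Assumption 4.1 holds.*

*(a) Every transformer, of any depth, satisfies $\|\hat T-\mathcal F\|_*\ge\Delta$. The position-blind field attains this value.*

*(b) Let $L\ge1$. The infimum of $\|\mathcal T_n-\mathcal F\|_*$ over transformers of depth $L$ is zero if $n=1$ or $n\le\kappa(L-3)$. It is positive if $n>\kappa L$.*

For these models the expected transformer thus achieves something that the continuum transformer cannot. However, at fixed depth, long sequences rule out arbitrary accuracy. This contrasts with the compact case, where the bound of Biswal et al. improves with $n$.

### 4.5 Approximating the Dynamics

Let $\mu^T(t)$ and $\mu^{\mathcal F}(t)$ be the empirical measures of the solutions of $\dot x_i=T(\mathbf x)_i$ and $\dot x_i=\mathcal F(x_i,\nu^n_{\mathbf x})$, started from the same configuration.

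**Theorem 4.6 (Trajectory Error).** *Consider the first-order model with $K(a)=-a/(1+|a|^2)$. Let $T$ have depth $L$ and $\mathcal E_n(T)<\infty$, and suppose $m=n-3L\ge2$. Then for every $t>0$,*
$$\sup_{\mathbf x(0)\in(\mathbb R^d)^n}\mathcal W_1\big(\mu^T(t),\mu^{\mathcal F}(t)\big)\ \ge\ \frac{\lfloor m/2\rfloor}{n}\Big(1-e^{-mt/(2n)}\Big).$$

In the proof, two groups approach consensus under the true dynamics, while the transformer preserves the gap between them. For the Cucker–Smale model we prove only the vector-field bounds.

## 5. Related Works

**Universal Approximation.** Yun et al. (2020) and Alberti et al. (2023) prove universality for a fixed number of tokens in a compact set. Furuya et al. (2024) treat arbitrarily many tokens in a compact set. Cole et al. (2026) allow unbounded supports and approximate operators on certain $\mathcal W_1$-compact families of measures. Corollary 4.5(a) shows that universality fails over all of $\mathcal P_c(\Omega)$, even for smooth, bounded pair interactions.

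**Lower Bounds for Transformers.** The communication arguments of Sanford et al. (2023), for one layer, and of Chen et al. (2024), for multi-layer decoders, restrict width and numerical precision. Our bound restricts neither. It relies on the unbounded range of the inputs.

**Sources of the Ideas.** The closest argument we know is due to Amir et al. (2023). They show that sums of piecewise linear features cannot separate all multisets, because within one linear region only the sum of the points is visible. That ReLU networks are affine far along rays was used by Hein et al. (2019). That a key inside the convex hull of other keys cannot dominate a softmax was used by Demeter et al. (2020). Our contribution is to preserve such a linear region through successive attention layers, at a cost independent of width, and to give a search that matches this cost. The search uses many projection directions, as sorting-based embeddings do (Balan et al., 2022). Its last step is the pooling construction of Zaheer et al. (2017).

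## 6. Conclusion

For decaying pair interactions on the whole space, the optimal uniform error of the transformers in Definition 2.1 is governed by the ratio of depth to particle number. In the worst case each layer accounts for three particles in a first-order model and six in the Cucker–Smale model. The constant-depth guarantee of Biswal et al. therefore cannot be made uniform in the domain, although their expected transformer with one sample avoids the obstruction. The effect of normalization layers remains open.

## A. Proof of Theorem 4.2

Let $X=(\mathbb R^d)^n$. For $S\subset[n]$, let $D_S$ be the subspace on which all $x_i$ with $i\in S$ coincide.

We say that an estimate holds *far along* $\boldsymbol\xi$ if, for some bounded neighborhood $U$ of $\boldsymbol\xi$, it holds on $RU$ for all large $R$. We write $f\simeq g$ if $|f-g|\le e^{-\gamma R}$ far along $\boldsymbol\xi$ for some $\gamma>0$. This relation is preserved by Lipschitz maps, including softmax. It is also preserved by products of polynomially bounded functions.

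An estimate that holds far along $\boldsymbol\xi$ holds far along every nearby point. We will move $\boldsymbol\xi$ finitely many times, always by so little that earlier estimates remain valid.

For a nonzero scalar or vector polynomial $P$ on $X$, let $P^*$ be its homogeneous part of highest degree. Call $P$ *decided* at $\boldsymbol\xi$ if $P=0$ or $P^*(\boldsymbol\xi)\ne0$. This condition is also stable under small moves.

**Lemma A.1.** *Let $\boldsymbol\xi\in D_S$, and let $\pi$ be a linear map on $X$ with $\pi(D_S)=\pi(X)$.*

*(a) If a nonconstant scalar polynomial $P$ is decided at $\boldsymbol\xi$, then for some $\gamma>0$, either $P\ge\gamma R$ far along $\boldsymbol\xi$ or $P\le-\gamma R$ far along $\boldsymbol\xi$.*

*(b) Any polynomial in $\pi(\mathbf x)$ becomes decided after an arbitrarily small move of $\boldsymbol\xi$ within $D_S$.*

*(c) Suppose $f\simeq a\circ\pi$ with $a$ affine, and let $\mathrm{FC}$ be a ReLU network. After an arbitrarily small move within $D_S$, we have $\mathrm{FC}(f)\simeq a'\circ\pi$ with $a'$ affine.*

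*Proof.* For (a), let $q\ge1$ be the degree. Then $P(R\mathbf x)=R^qP^*(\mathbf x)+O(R^{q-1})$ uniformly near $\boldsymbol\xi$.

For (b), let $P\neq0$. Its part $P^*$ is also a function of $\pi(\mathbf x)$. Since $\pi(D_S)=\pi(X)$, it does not vanish identically on $D_S$. It is therefore nonzero on a dense subset of $D_S$.

For (c), treat the neurons in order. By induction, the input to a neuron is $\simeq P$ for an affine function $P$ of $\pi(\mathbf x)$. Make $P$ decided by (b). Then $P$ is constant, or by (a) its ReLU equals $P$ or $0$ far along $\boldsymbol\xi$. In each case the neuron's output is $\simeq$ an affine function of $\pi(\mathbf x)$. The activations in Remark 4.4 add only an exponentially small error at this step. ∎

*Proof of Theorem 4.2.* We show by induction on $\ell=0,\dots,L$ that there are sets $S_c\subset I_c$ of size $|I_c|-3\ell$ with union $S$, a point $\boldsymbol\xi\in D_S$, a linear map $y$ on $X$, and affine maps $a_i$ with the following properties.

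- **(H1)** $h_i^\ell\simeq a_i(x_i,y(\mathbf x))$ for every $i\in[n]$.
- **(H2)** $y$ depends only on the sums $\sum_{j\in S_c}x_j$ and on the positions $x_j$ with $j\notin S$.
- **(H3)** For every $i\in[n]$, the map $\pi_i(\mathbf x)=(x_i,y(\mathbf x))$ satisfies $\pi_i(D_S)=\pi_i(X)$.

For $\ell=0$, take $S_c=I_c$ and $y=0$, and apply Lemma A.1(c) to $\mathrm{FC}_0$ at each token.

Suppose the properties hold at some $\ell<L$. If $i,j\in S_c$, swapping $x_i$ and $x_j$ fixes $\boldsymbol\xi$ and $y$, and it exchanges $h_i^\ell$ and $h_j^\ell$. We may therefore take $a_i=a_j$ within each $S_c$.

**Step 1: two guards per class.** Consider a head of layer $\ell+1$. Its scores are $\simeq$ the polynomials
$$s_{ij}=\langle W_Qa_i(x_i,y),\,W_Ka_j(x_j,y)\rangle.$$
Because $a_j$ is the same affine map for all $j\in S_c$,
$$s_{ij}-s_{ij'}=\langle w_{ic},\,x_j-x_{j'}\rangle\qquad(j,j'\in S_c),\tag{2}$$
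where $w_{ic}$ is an affine function of $(x_i,y)$. By (H3) and Lemma A.1(b), we may assume that every $w_{ic}$, for every head, is decided. Choose $u\in\mathbb R^d$ that is not orthogonal to any of the finitely many vectors $w_{ic}^*(\boldsymbol\xi)$ with $w_{ic}\ne0$.

Select two *guards* from each $S_c$. Let $S_c'$ consist of the remaining members, and put $S'=\bigcup_cS'_c$. Displace the two guards in $\boldsymbol\xi$ by $\delta u$ and $-\delta u$. For small $\delta>0$, the numbers $\langle w_{ic}^*(\boldsymbol\xi),u\rangle$ remain nonzero.

If $w_{ic}\ne0$, one guard $g$ of class $c$ now satisfies $\langle w_{ic}^*(\boldsymbol\xi),\xi_g-\xi_j\rangle>0$ for all $j\in S_c'$. By (2) and Lemma A.1(a),
$$s_{ig}-s_{ij}\ge\gamma R\quad\text{far along }\boldsymbol\xi,\qquad j\in S'_c.\tag{3}$$
If $w_{ic}=0$, every member of $S_c'$ has exactly the same score $s_{ij}$ as the guards of class $c$.

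**Step 2: one outlier per class.** Define
$$y'(\mathbf x)=\Big(\big(\textstyle\sum_{j\in S'_c}x_j\big)_c,\ (x_j)_{j\notin S'}\Big).$$
By (H2), $y$ is a linear function of $y'$. Remove one more index, the *outlier*, from each $S_c'$. The remaining sets $S_c''$ are nonempty, and $\boldsymbol\xi\in D_{S''}$ for their union $S''$. Property (H2) holds for $y'$ and these sets.

To check (H3), take any $\mathbf x\in X$ and any $i$. We construct a point of $D_{S''}$ with the same value of $(x_i,y')$, keeping all positions outside $S'$.

- If $i\in S''$, put all of $S''$ at $x_i$ and use the outliers to restore the class sums.
- If $i\notin S'$, put $S''$ at any one point and restore the sums in the same way.
- If $i$ is the outlier of class $c$, keep $x_i$. Choose the common position of $S''$ to restore the sum of class $c$, and use the other outliers to restore the other sums.

**Step 3: the attention weights become constant.** Fix a head and a query $i$. By (3), we may delete from the softmax every set $S'_c$ with $w_{ic}\ne0$, at an exponentially small cost.

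Each remaining score is a polynomial in $(x_i,y')$. This is immediate for $j\notin S'$, and a remaining $j\in S'$ has the score of a guard. Move $\boldsymbol\xi$ within $D_{S''}$ so that all differences of remaining scores are decided. By Lemma A.1(a), each exponent in
$$\Big(\sum_{j'\text{ remaining}}e^{s_{ij'}-s_{ij}}\Big)^{-1}$$
is constant, or at least $\gamma R$, or at most $-\gamma R$, far along $\boldsymbol\xi$. Hence every attention weight is $\simeq$ a constant $p_{ij}$.

Within one $S_c'$, the constants $p_{ij}$ are equal, since its members were either all deleted or have equal scores. Consequently
$$o_i\simeq\sum_jp_{ij}W_Va_j(x_j,y),$$
and the right side is an affine function of $y'$. Repeat this step for all heads and queries.

**Step 4: the feed-forward network.** The input of $\mathrm{FC}_{\ell+1}$ at token $i$ is now $\simeq$ an affine function of $(x_i,y')$. Lemma A.1(c), applied at each token, gives (H1) at level $\ell+1$. This completes the induction.

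At $\ell=L$, (H1) provides $A$ and $U$. A last small move within $D_S$ separates the particles outside $S$ from the common position of $S$.

If $T$ is bounded, then $A$ is uniformly bounded on balls of arbitrarily large radius, so it is constant. For $i,j\in S_c$ we have $T(R\boldsymbol\xi)_i=T(R\boldsymbol\xi)_j$, which gives $A_i=A_j$. ∎

## B. Proof of Theorem 4.3

### B.1 Lower Bound

We may assume $n\ge\kappa L+2$ and $\mathcal E_n(T)<\infty$. Since $k$ is bounded, $T$ is bounded on $\Omega^n$, so the map $A$ in Theorem 4.2 is constant.

**First-order model.** Use one class, so that $|S|=n-3L$, and fix $i\in S$. Given $a\in\mathbb R^d$, start from $R\boldsymbol\xi$ and translate the particles of $S\setminus\{i\}$ by $-a$. This configuration lies in $RU$ for large $R$.

As $R\to\infty$, the output at $i$ tends to $A_i$. The forces from particles outside $S$ tend to zero. Therefore
$$\mathcal E_n(T)\ge\Big|A_i-\frac{K(0)}n-\frac{n-3L-1}{n}K(a)\Big|\qquad\text{for every }a.$$
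The supremum over $a$ is at least $\Delta(n-3L-1)/n$.

**Cucker–Smale model.** Fix a unit vector $e$. Give velocity $-e$ to a class of $3L+1$ particles and velocity $e$ to all others. Then $S_1=\{i\}$ for some $i$, and $|S_2|=n-6L-1$. Translating $S_2$ by $-a$ and letting $R\to\infty$ gives
$$\mathcal E_n(T)\ge\Big|A_i-\frac{2(n-6L-1)}{n}\phi(|a|)e\Big|\qquad\text{for every }a.$$
Since $\inf\phi=0$ and $\max\phi=\Delta$, the supremum over $a$ is at least $\Delta(n-6L-1)/n$. ∎

### B.2 Locating Three Particles per Layer

Write $m_I=|I|^{-1}\sum_{j\in I}x_j$ for nonempty $I\subset[n]$, and $\operatorname{cl}(t)=\min\{1,t_+\}$. ReLU networks compute minima, maxima and $\operatorname{cl}$ exactly. They can also carry all earlier features forward.

**Lemma B.1.** *Fix $n,d$ and $r\ge0$. There are a constant $E$ and a transformer of depth $r+2$, acting on tokens $(x_j,f_j)\in\mathbb R^d\times[0,1]$, with the following properties. On every input, all tokens output the same finite list of points of $\mathbb R^d$, called anchors. If every flag $f_j$ is $0$ or $1$ and $J=\{j:f_j=0\}$, then at least $\min\{|J|,3r\}$ indices $j\in J$ have $x_j$ within distance $E$ of an anchor.*

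*Proof.* **Choosing a direction.** Fix $(d-1)4^n+1$ unit vectors, any $d$ of which are linearly independent. By compactness, there is $\gamma\in(0,1]$ such that, for each $w\ne0$, at most $d-1$ of these vectors $\theta$ satisfy $|\langle\theta,w\rangle|<\gamma|w|$. There are fewer than $4^n$ pairs of nonempty subsets of $[n]$. So for each configuration, some $\theta$ in the list satisfies
$$|\langle\theta,m_I-m_{I'}\rangle|\ge\gamma\,|m_I-m_{I'}|\qquad\text{for all nonempty }I,I'.\tag{4}$$

We run the construction below for all the directions in parallel and pool the anchors. Every head will use the same query at all tokens, so the anchors are always common to all tokens. For the guarantee, it suffices to analyze a direction satisfying (4), with binary flags and $J\neq\emptyset$. Put $t_j=\langle\theta,x_j\rangle$.

**Selection heads.** Layer 1 uses zero scores to compute $D=2\sum_j\|x_j\|_1$. Thus $D\ge2|x_j-x_{j'}|$ for all $j,j'$.

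Given token features $g_j$, called gates, a later head can use query $(1,D)$, keys $(-t_j,-g_j)$ and values $x_j$. Its scores are $s_j=-t_j-Dg_j$. Suppose every gate is zero or at least one, and let $j^*$ minimize $t_j$ among the tokens with zero gate. Then
$$s_j-s_{j^*}\le-\gamma|x_j-x_{j^*}|\qquad\text{for all }j.$$
For a zero gate this follows from (4), and otherwise it follows from the choice of $D$. The output $o$ therefore satisfies
$$|o-x_{j^*}|\le\sum_j|x_j-x_{j^*}|\,e^{-\gamma|x_j-x_{j^*}|}\le n/\gamma.\tag{5}$$
We pair every selection head with its counterpart for $-\theta$.

**Initialization.** Layer 2 uses the gates $g_j=f_j$. By (5), it produces anchors near particles that minimize and maximize $t_j$ over $J$. One more head, with scores $-Df_j$ and values $x_j$, returns a point $\hat m$. Its weights are equal on $J$, so
$$|\hat m-m_J|\le\sum_{j\notin J}|x_j-m_J|e^{-D}\le nDe^{-D}\le n.$$
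Set $E=n/\gamma$.

**One round.** Let $G\subset J$ consist of the indices within distance $E$ of an anchor, and let $P=J\setminus G$. We use one layer to locate at least $\min\{3,|P|\}$ members of $P$, with a larger tolerance that is independent of the input. Old anchors are retained, so we may assume $P\neq\emptyset$.

The preceding feed-forward network first appends all points
$$\frac{N\hat m-a_1-\dots-a_q}{N-q},\qquad 0\le q<N\le n,$$
where $a_1,\dots,a_q$ range over the current anchors, with repetition. For $N=|J|$ and $q=|G|$, one of these points is within $2nE$ of $m_P$.

Call $m_P$ and the points $x_j$, $j\in G$, *landmarks*. Each landmark is now within $E'=2nE$ of an anchor. For every anchor $a$, the layer applies a selection head with gates
$$g_j=f_j+\operatorname{cl}(\tau_a+1-t_j),\qquad \tau_a=\langle\theta,a\rangle+E',$$
together with its counterpart for $-\theta$. The outputs are added to the anchors.

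We claim that $j\in P$ is located if some landmark $\lambda$ has $\langle\theta,\lambda\rangle\le t_j$ and no member of $P$ projects into the open interval $(\langle\theta,\lambda\rangle,t_j)$.

To see this, replace $\lambda$ by a landmark with the largest projection not exceeding $t_j$. Then no member of $J$ projects into that interval. Let $a$ be an anchor within $E'$ of $\lambda$.

- If $t_j-\langle\theta,\lambda\rangle\le2E'+1$, then (4) gives $|x_j-a|\le E'+(2E'+1)/\gamma$.
- Otherwise $\langle\theta,\lambda\rangle\le\tau_a<\tau_a+1<t_j$. Every gate of the head for $a$ is then zero or at least one, and $j$ minimizes the projection among tokens with zero gate. By (5), the new anchor is within $n/\gamma$ of $x_j$.

This proves the claim with the new tolerance $E'+(2E'+1+n)/\gamma$. The same claim holds for $-\theta$.

Now order $P$ so that $t_{(1)}\le\dots\le t_{(p)}$. Since $G$ contains a minimizer and a maximizer of the projection over $J$, the claim locates the members of ranks $1$ and $p$. If $p\ge3$, choose $1\le l<p$ with
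$$t_{(l)}\le\langle\theta,m_P\rangle\le t_{(l+1)}.$$
The landmark $m_P$ locates ranks $l$ and $l+1$. The set $\{1,l,l+1,p\}$ has at least three elements. Performing $r$ rounds proves the lemma. ∎

### B.3 Upper Bound

For $L\le2$, the right side of (1) is at least $\Delta$, and the position-blind field suffices. Let $r=L-3\ge0$ and fix $\eta>0$.

**Step 1: the search.** For the first-order model, apply Lemma B.1 with all flags zero. For the Cucker–Smale model, run it in parallel with the flags
$$f_j=\operatorname{cl}\big((v_{j,q}-\sigma)/\eta\big)\quad\text{and}\quad1-f_j,$$
for every coordinate $q\in[d]$ and every $\sigma\in\eta\mathbb Z\cap[-1,1]$.

Let $a_1,\dots,a_M$ be the pooled anchors. Let $P$ now denote the set of particles farther than $E$ from all of them. We claim that for $i\in P$,
$$\frac1n\sum_{j\in P\setminus\{i\}}|k(z_i,z_j)-\bar k(z_i,z_j)|\le\Delta\frac{(n-1-\kappa r)_+}{n}+C\eta,\tag{6}$$
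where $C=\Delta\sqrt d\,(n+2)$.

In the first-order model, $P\ne\emptyset$ implies $|P|\le n-3r$, which gives (6).

In the Cucker–Smale model, each term in the sum is at most $\frac\Delta2|v_j-v_i|$. Thus (6) holds if $\|v_j-v_i\|_\infty<(n+2)\eta$ for all $j\in P$. Otherwise, for some $j\in P$ and some $q$, at least $n+1$ grid intervals $[\sigma,\sigma+\eta]$ lie between $v_{i,q}$ and $v_{j,q}$. One of them contains no particle's $q$-th velocity coordinate in its interior.

The two flags for that interval are binary. They split $[n]$ into a part containing $i$ and a part containing $j$. Neither part is completely located, so by Lemma B.1 each contains at least $3r$ located particles. Hence $|P|\le n-6r$, and (6) follows.

**Step 2: shortening the gaps.** Choose $\rho>0$ such that $|k(z,z')|\le\eta$ whenever $\|x-x'\|_\infty\ge\rho$. Put $B=E+1+\rho$. For each coordinate $q$, define
$$\Psi_q(t)=\text{length of }\ (-\infty,t]\cap\bigcup_{l=1}^M[a_{l,q}-B,\,a_{l,q}+B].$$
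A ReLU network computes this exactly from $t$ and the anchors, because inclusion–exclusion gives
$$\Psi_q(t)=\sum_{\emptyset\ne I\subset[M]}(-1)^{|I|+1}\Big(\min\big\{t,\ \min_{l\in I}a_{l,q}+B\big\}-\max_{l\in I}a_{l,q}+B\Big)_+.$$

Let $\tilde z_i$ be $z_i$ with its position replaced by $\tilde x_i=(\Psi_q(x_{i,q}))_{q\in[d]}\in[0,2BM]^d$. Also compute
$$\chi_i=\operatorname{cl}\big(E+1-\min_l\|x_i-a_l\|_\infty\big).$$
Then $\chi_i=1$ for $i\notin P$. If $\chi_i>0$, each nondecreasing function $\Psi_q$ has slope one on $[x_{i,q}-\rho,x_{i,q}+\rho]$.

Consequently, if $\max\{\chi_i,\chi_j\}>0$, then either $\tilde x_i-\tilde x_j=x_i-x_j$, or both differences have $\infty$-norm at least $\rho$. In either case,
$$|k(\tilde z_i,\tilde z_j)-k(z_i,z_j)|\le2\eta.\tag{7}$$

**Step 3: the last layer.** The features $w_i=(\tilde z_i,\chi_i)$ lie in a fixed compact set. On pairs of such features, define the continuous function
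$$\psi(w,w')=\max\{\chi,\chi'\}\,k(\tilde z,\tilde z')+\big(1-\max\{\chi,\chi'\}\big)\,\bar k(\tilde z,\tilde z').$$
Let $k_0=k(z,z)$, which is constant in both models, and set
$$O_i=\frac1n\Big(k_0+\sum_{j\ne i}\psi(w_i,w_j)\Big).$$
The $\bar k$ term is present only when both particles belong to $P$, and $\bar k$ ignores positions. By (6) and (7),
$$|O_i-\mathcal F(z_i,\nu^n_{\mathbf z})|\le\Delta\frac{(n-1-\kappa r)_+}{n}+(C+2)\eta\qquad\text{for all }i.$$

We can write $O_i=\frac1n\sum_j\psi_1(w_i,w_j)$, where $\psi_1(w,w')=\psi(w,w')+(k_0-\psi(w,w))/n$. By the Stone–Weierstrass theorem and the density of ReLU networks on compact sets, $\psi_1$ is uniformly within $\eta$ of a finite sum $\sum_l\alpha_l(w)\beta_l(w')$, with $\alpha_l$ continuous and $\beta_l$ scalar ReLU networks.

One head with zero scores computes the averages $\bar\beta_l=\frac1n\sum_j\beta_l(w_j)$. The final feed-forward network approximates $\sum_l\alpha_l(w_i)\bar\beta_l$ within $\eta$, again on a compact set. The total depth is $(r+2)+1=L$. Letting $\eta\to0$ proves the upper bound. ∎

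## C. Proof of Corollary 4.5

**(a)** The continuum transformer agrees with $T$ on empirical measures. Hence $\|\hat T-\mathcal F\|_*\ge\mathcal E_n(T)$ for every $n$, and we let $n\to\infty$ in (1). The position-blind field has error at most $\Delta$, so it attains the bound.

**(b)** Define
$$g(z_0;z_1,\dots,z_n)=T(z_0,\dots,z_n)_0-\frac1n\sum_{j=1}^nk(z_0,z_j).$$
This function is symmetric in $z_1,\dots,z_n$, and its integral against $\mu^{\otimes n}$ is $(\mathcal T_n-\mathcal F)(z_0,\mu)$. Let $\nu_I$ be the empirical measure of $(z_j)_{j\in I}$. Inclusion–exclusion gives the polarization identity
$$g(z_0;z_1,\dots,z_n)=\frac1{n!}\sum_{\emptyset\ne I\subset[n]}(-1)^{n-|I|}|I|^n\,(\mathcal T_n-\mathcal F)(z_0,\nu_I).$$
Thus, for a constant $C_n$ depending only on $n$,
$$\|\mathcal T_n-\mathcal F\|_*\le\sup|g|\le C_n\|\mathcal T_n-\mathcal F\|_*.$$

The map $T\mapsto T'=(nT+k_0)/(n+1)$ is a bijection on transformers of depth $L$. By equivariance, $\mathcal E_{n+1}(T')=\frac n{n+1}\sup|g|$. The infimum in (b) therefore vanishes exactly when $\mathcal E^*(L,n+1)=0$. Theorem 4.3 now settles the cases $n\le\kappa(L-3)$ and $n>\kappa L$.

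For $n=1$, a head with zero scores returns $(z_0+z_1)/2$, from which token $0$ recovers $z_1$. The kernel $k$ is a continuous function of $x_0-x_1$ and the bounded velocities, and it vanishes at infinity. In those variables it is a uniform limit of compactly supported, continuous, piecewise affine functions with finitely many pieces. Every such function is exactly a ReLU network (Arora et al., 2018). Hence $\sup|g|$ can be made arbitrarily small with one attention layer. ∎

## D. Proof of Theorem 4.6

Both vector fields are bounded and locally Lipschitz, so both systems have unique global solutions. By equivariance and uniqueness, particles that start together stay together.

Apply Theorem 4.2 with one class, so that $|S|=m$. Start from $R\boldsymbol\xi$ and translate $\lfloor m/2\rfloor$ members of $S$ by a unit vector. Then $S$ consists of two groups at distance one. Up to time $t$, all displacements in both systems are bounded independently of $R$. Below, $o(1)$ refers to $R\to\infty$.

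For large $R$, the transformer trajectory stays in $RU$ up to time $t$. Both groups have the same velocity up to $o(1)$, so their distance at time $t$ is $1+o(1)$.

In the true system, the particles outside $S$ exert a force $o(1)$ on $S$. Since $K$ is odd, the gap $g$ between the groups satisfies
$$\dot g=-\frac mn\,\frac{g}{1+|g|^2}+o(1),\qquad|g(0)|=1.$$
Without the error term, $|g|\le1$ and $|g|$ decays at rate at least $m/(2n)$. Gronwall's inequality then gives $|g(t)|\le e^{-mt/(2n)}+o(1)$.

Let $f$ be the distance to the support of $\mu^{\mathcal F}(t)$. For large $R$, the support point nearest to either transformer group is one of the two true groups. By the triangle inequality, the values of $f$ at the two transformer groups sum to at least $1-|g(t)|-o(1)$. Since $f$ is nonnegative, is 1-Lipschitz and vanishes on that support,
$$\mathcal W_1\big(\mu^T(t),\mu^{\mathcal F}(t)\big)\ge\int f\,d\mu^T(t)\ge\frac{\lfloor m/2\rfloor}{n}\Big(1-e^{-mt/(2n)}\Big)-o(1).\qquad∎$$

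## E. Transformer

Biswal et al. compose blocks $X\mapsto X+\mathrm{FC}(X+\mathrm{Att}(X))$ and finish with a token-wise output network. Each block is a ReLU network applied to a token and its head outputs. The output network can be merged into the last block. Their networks with $L$ blocks therefore have depth $L$ in the sense of Definition 2.1, and all our lower bounds apply to them.

Conversely, every network in Definition 2.1 can be written with $L$ such blocks after a token-wise ReLU embedding into a larger dimension. The embedding stores $h^0$ and reserves zero coordinates for $h^1,\dots,h^L$ and for the head outputs. In block $\ell$, attention reads $h^{\ell-1}$ and passes its outputs to the feed-forward network through the reserved coordinates. That network then writes $h^\ell$ into its own slot. Our upper bounds hold for their blocks once this embedding is allowed.
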